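# Dimension reduction for regression with an arbitrary link function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a regression function on $[0,1]^p$ is $\beta$-Hölder and depends on the predictor only through $d$ unknown nonlinear features. The theory of composite regression gives the $d$-dimensional rate under the further assumption that the link between the features and the response is smooth. We determine when this assumption can be dropped, and at what price. A single estimate has risk $O(n^{-2\beta/(2\beta+d)})$ whenever the features are definable in some o-minimal structure, which covers all real analytic features and the usual neural networks. The estimate knows neither $\beta$, nor $d$, nor a class containing the features. For $\beta>1$, it keeps this rate when the gradient is merely confined to a definable field of $d$-planes. For polynomial features of degree $k$, we find the minimax risk up to logarithms. The cost of the degree is additive for one feature and multiplicative for two or more. Finally, for $2\le d<p$, all features in a Denjoy–Carleman class give the $d$-dimensional rate if and only if the class is quasianalytic.

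**Index Terms** – Sufficient dimension reduction, composite functions, minimax rates, adaptation, o-minimal structures, quasianalytic classes.

**AMS Classification** – 62G08, 62C20, 03C64.

**Contents**

1 Introduction · 2 Model and statistical methodology · 3 Results · 4 Proofs · A Appendix

## 1 Introduction

### 1.1 Sufficiency and the curse of dimensionality

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in I=[0,1]^p$, and let $r(x)=\mathbb E(Y|X=x)$. If $r$ is only known to be $\beta$-Hölder, the best mean squared error is of order $n^{-2\beta/(2\beta+p)}$ (Stone, 1982). Sufficient dimension reduction adds the assumption that

$$\mathbb E(Y|X)=\mathbb E(Y|h(X)) \tag{1.1}$$

for some feature map $h$ with values in $\mathbb R^d$. See Cook and Li (2002) for linear features and Lee et al. (2013) for the nonlinear theory. Thus $r=g\circ h$ for some link $g$, and one hopes to replace $p$ by $d$ in the rate.

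Paris (2014) obtained such a result for nonlinear features. He assumed that $h$ lies in a known class of small entropy and that $g$ is $\beta$-Hölder. Smoothness of the link also underlies the work of Juditsky et al. (2009), the fully adaptive estimates of Baraud and Birgé (2014), and the neural network rates of Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026).

For linear features this assumption is essentially free, since $g$ is the restriction of $r$ to a subspace. For nonlinear features it is a real restriction. Condition (1.1) concerns only the fibres of $h$, whereas the link can lose derivatives wherever $h$ is singular (Whitney, 1943; Bierstone et al., 1996). For instance, $r(x)=x_1x_2$ factors through $h(x)=(x_1,x_1^jx_2)$, and the link is not Hölder of any order above $1/j$. The singularities of an unknown $h$ are themselves unknown, and the design may concentrate near them.

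### 1.2 A model without regularity of the link

We ask whether sufficiency itself reduces the dimension. We keep Stone's assumption on $r$, add (1.1), and assume nothing about $g$. Some restriction on $h$ is needed, since $h=r$ always satisfies (1.1). Our answer has three parts.

1. The $d$-dimensional rate holds for every *tame* feature map, meaning one that is definable in some o-minimal structure. One estimate attains it for all such maps, all $\beta$ and all $d$, with no logarithmic loss. A local form of sufficiency is enough (Theorem 3.1).
2. For polynomial features of degree $k$, the minimax risk is, up to logarithms,
$$n^{-\frac{2\beta}{2\beta+1}}+\frac{k^p}{n}\quad(d=1),\qquad \Big(\frac{k^{p-d}}{n}\Big)^{\frac{2\beta}{2\beta+d}}\quad(d\ge2),$$
until it reaches Stone's rate (Theorem 3.3).
3. Two known $C^\infty$ features can leave Stone's exponent unchanged. In the Denjoy–Carleman scale, the dividing line is exactly quasianalyticity (Theorem 3.4).

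Our estimate approximates neither $h$ nor $g$. It encodes the relation "$x$ and $y$ lie in the same fibre", together with the values of $r$ on a $d$-dimensional set that meets every fibre.

The main geometric input is the parametrization theorem of Yomdin (1987) and Gromov (1987), in the form given by Pila and Wilkie (2006). We also use complexity regularization (Barron, 1991), tree coding (Cohen et al., 2001), Vitushkin's method for covering algebraic sets (see Yomdin and Comte, 2004), and counting by quantifier elimination (Goldberg and Jerrum, 1995). One lower bound labels small cubes by an additive function, a device that goes back to Kolmogorov (1957).

### 1.3 Organization of the paper

Section 2 defines the model and the estimate. Section 3 states the results, which are proved in Section 4. The Appendix collects the geometric facts that we quote and two standard statistical bounds.

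## 2 Model and statistical methodology

### 2.1 The model

Throughout, $\|\cdot\|$ is the maximum norm and $\nu$ is the largest integer strictly below $\beta>0$. For $f:I\to\mathbb R$, set

$$\|f\|_\beta=\max_{|\alpha|\le\nu}\sup_I|\partial^\alpha f|+\max_{|\alpha|=\nu}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^{\beta-\nu}}.$$

Fix $\sigma,B,L>0$. Let $\mathcal D$ be the set of distributions of $(X,Y)$ such that:

(a) $X\in I$;

(b) $\mathbb E[\exp(|Y-r(X)|/\sigma)\mid X]\le3$;

(c) the regression function has a version $r:I\to[-B,B]$ with $\|r\|_\beta\le L$.

The distribution of $X$ is arbitrary and unknown. Condition (b) allows $\mathcal N(0,\sigma^2)$ noise. For $\mathcal D'\subset\mathcal D$, write

$$\rho_n(\tilde r,\mathcal D')=\sup_{P\in\mathcal D'}\mathbb E(\tilde r(X)-r(X))^2,\qquad \rho_n(\mathcal D')=\inf_{\tilde r}\rho_n(\tilde r,\mathcal D').$$

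We consider two structural assumptions on the version $r$ in (c).

**Global sufficiency** – Let $\emptyset\ne\mathcal X\subset I$ and $h:\mathcal X\to\mathbb R^q$. The set $\mathcal D(h)$ consists of the $P\in\mathcal D$ for which $X\in\mathcal X$ almost surely and $r$ is constant on each fibre of $h$.

**Local sufficiency** – Let $\beta>1$, and let $V(x)$ be a linear subspace of $\mathbb R^p$ for each $x\in I$. The set $\mathcal D(V)$ consists of the $P\in\mathcal D$ for which $\nabla r(x)\in V(x)$ for all $x\in I$.

The second condition underlies gradient-based reduction methods (Bigoni et al., 2022). Here $V$ need not come from a feature map.

### 2.2 The reduced dimension

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, $m\ge1$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are exactly the finite unions of points and intervals.

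We call a set *tame* if it is definable in at least one such structure. A map is tame if its graph is tame, and a field $V$ is tame if $\{(x,w):w\in V(x)\}$ is tame. A family indexed by $\theta\in\Theta\subset\mathbb R^m$ is tame if the corresponding set is tame when $\theta$ is included among the variables. The parameter set need not be bounded, and no continuity is required.

The *reduced dimension* of $P\in\mathcal D$ is the smallest $d\ge1$ for which one of the following holds:

- $P\in\mathcal D(h)$ for a tame $h$ with $\dim h(\mathcal X)\le d$;
- $\beta>1$ and $P\in\mathcal D(V)$ for a tame $V$ with $\dim V(x)\le d$ for all $x$.

It is at most $p$, and its definition involves no class of features.

### 2.3 Estimation of the regression function

Let $\mathcal Q_j$ be the partition of $I$ into dyadic cubes of side $2^{-j}$. A cube $Q$ has centre $z_Q$ and side $\ell_Q$. For $S\subset I$, let $n_j(S)$ be the number of cubes of $\mathcal Q_j$ that meet $S$.

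**Relations** – A relation of resolution $u\ge1$ is a set $R\subset\mathcal Q_u\times\mathcal Q_u$. We write $xRy$ if the cubes containing $x$ and $y$ form a pair in $R$. Put $\eta=2^{-u}$.

For integers $m,s\ge1$, consider all unions of $s$ images of $C^m$ maps $(0,1)^{2p}\to\mathbb R^{2p}$ whose partial derivatives of order at most $m$ are bounded by $s$. Fix an $\eta$-net $\mathcal A(m,s,u)$ of this collection, of minimal size, for the Hausdorff distance. The entropy bound of Kolmogorov and Tikhomirov (1959) for $C^m$ balls gives

$$\ln|\mathcal A(m,s,u)|\le C(p,m,s)\,2^{2pu/m}. \tag{2.1}$$

We use three types of finite families of relations.

- *Type I, with parameters $(m,s,u)$.* Each $A\in\mathcal A(m,s,u)$ gives the set of pairs $(Q,Q')$ such that some point of $Q\times Q'$ is within $\eta$ of $A$.
- *Type II, with parameters $(m,s,u)$.* Each $A\in\mathcal A(m,s,u)$ gives the set of pairs $(Q,Q')$ for which there is a Lipschitz curve $\gamma:[0,T]\to I$ from $Q$ to $Q'$, with $0\le T\le p$ and $\operatorname{dist}((\gamma,\gamma'),A)\le\eta$ almost everywhere.
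- *Type III, with parameters $(k,d,u)$, $d\le p$.* Each polynomial map $h:I\to\mathbb R^d$ of degree at most $k$ gives
$$R_h=\{(Q,Q'):h(\overline Q)\cap h(\overline{Q'})\ne\emptyset\}.$$

The weight of a family is $2$, plus the sum of its three parameters, plus the logarithm of its size. Let $c(R)$ be the smallest weight of a family containing $R$. Then $\sum_Re^{-c(R)}\le1$.

**Piecewise polynomials** – Choose integers $J,m,v\ge0$ and a nonempty set of cubes of $\mathcal Q_J$. Call the union of these cubes the *domain*, and let $\mathcal T$ be the tree formed by the cubes and all their ancestors. For integers $a_{Q,\alpha}$, put

$$G(y)=2^{-v}\sum_{Q\in\mathcal T}\mathbf 1_Q(y)\sum_{|\alpha|\le m}a_{Q,\alpha}\Big(\frac{y-z_Q}{\ell_Q}\Big)^\alpha,$$

$$c(G)=3+J+m+v+2^p|\mathcal T|+\sum_{Q,\alpha}\big(1+2\ln(1+|a_{Q,\alpha}|)\big).$$

We identify $G$ with this description. Trees have a prefix code with $2^p$ bits per node, and $\sum_{a\in\mathbb Z}(1+|a|)^{-2}<e$. Hence $\sum_Ge^{-c(G)}\le1$.

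**The estimate** – For a pair $(R,G)$ with $J\le u$, define $f_{R,G}$ on each $Q\in\mathcal Q_u$ as follows. Take the first cube $Q'$, in a fixed order, that lies in the domain of $G$ and satisfies $(Q,Q')\in R$. The value of $f_{R,G}$ on $Q$ is $G(z_{Q'})$ truncated to $[-B,B]$. If there is no such cube, the value is $0$.

Let $\hat r=f_{R,G}$, where $(R,G)$ is the first minimizer, in a fixed enumeration, of

$$\sum_{i=1}^n(Y_i-f_{R,G}(X_i))^2+\lambda\big(c(R)+c(G)\big). \tag{2.2}$$

Here $\lambda=\lambda(\sigma,B)$ is the constant of Lemma A.1. Apart from the data, $\hat r$ depends only on $p$, $\sigma$ and $B$.

## 3 Results

### 3.1 Dimension adaptivity of $\hat r$

**Theorem 3.1.** *Let $\beta>0$, $L>0$ and $1\le d\le p$.*

*(i) Let $h_\theta:\mathcal X_\theta\to\mathbb R^q$ be a tame family with $\dim h_\theta(\mathcal X_\theta)\le d$ for all $\theta$. There is a constant $C$ such that, for all $n\ge1$,*

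$$\sup_\theta\rho_n(\hat r,\mathcal D(h_\theta))\le Cn^{-2\beta/(2\beta+d)}.$$

*(ii) Let $\beta>1$, and let $V_\theta$ be a tame family of fields of subspaces of dimension at most $d$. Then the same conclusion holds for $\sup_\theta\rho_n(\hat r,\mathcal D(V_\theta))$.*

*In particular, the risk of $\hat r$ is $O(n^{-2\beta/(2\beta+d)})$ at every $P\in\mathcal D$ of reduced dimension $d$.*

When the design has a positive density, the almost sure condition (1.1) is enough.

**Corollary 3.2.** *Let $P\in\mathcal D$, and suppose that $X$ has an almost everywhere positive density on $I$. If (1.1) holds for a tame map $h:I\to\mathbb R^d$, $d\le p$, then*

$$\mathbb E(\hat r(X)-r(X))^2=O\big(n^{-2\beta/(2\beta+d)}\big).$$

**Remarks** – The rate cannot be improved, even for the known map $h(x)=(x_1,\dots,x_d)$ (Stone, 1982). The bound is uniform over designs and over degenerating members of the family. It needs no separation between consecutive dimensions.

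The constant depends on $p$ and on the family, and is not explicit. We make no claim that (2.2) can be minimized efficiently. Our model also does not contain the usual composite models with features of finite smoothness. Theorem 3.4 shows that an assumption on the link is unavoidable there.

**Examples** – 1. *Analytic features.* Maps that are real analytic near $I$ are tame. Thus $\hat r$ adapts to all of them at once, with $d$ the maximal rank of the Jacobian.

2. *Neural features.* The exponential function and the restricted analytic functions generate an o-minimal structure (van den Dries and Miller, 1994). Networks of fixed architecture with ReLU, sigmoid, tanh or softmax units therefore form a tame family. The bound is uniform over all real weights.

3. *Unknown symmetries.* Every tame equivalence relation is the fibre relation of a tame map. The theorem therefore covers invariance under an unknown semialgebraic group action, with $d$ the dimension of the orbit space. For known groups acting on compact manifolds, see Tahmasebi and Jegelka (2023).

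4. *Local reduction.* The helices $t\mapsto(a\cos(\theta+t/a),a\sin(\theta+t/a),t)$, $a>0$, have a semialgebraic field of normal planes. Part (ii) gives $d=2$ for functions constant along them. The helices wind an unbounded number of times as $a\to0$, so they are not the fibres of a tame map.

### 3.2 The price of an arbitrary link

Let $\mathcal D_{k,d}$ be the union of the sets $\mathcal D(h)$ over all polynomial maps $h:I\to\mathbb R^d$ of degree at most $k$. Define

$$v_{n,k,d}=\begin{cases}n^{-2\beta/(2\beta+1)}+k^p/n,&d=1,\\[2pt] (k^{p-d}/n)^{2\beta/(2\beta+d)},&2\le d\le p.\end{cases}$$

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $p,\beta,L,B,\sigma$, such that for $n\ge2$, $1\le d\le p$ and $1\le k\le n^{1/(2\beta+p)}$,*

$$\frac{c\,v_{n,k,d}}{(\ln 2k)^p}\le\rho_n(\mathcal D_{k,d})\le\rho_n(\hat r,\mathcal D_{k,d})\le C\Big(v_{n,k,d}+\frac{k^p\ln n}{n}\Big).$$

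*The lower bound holds with uniform design and Gaussian noise. For $d\ge2$, it holds for a single known $h$.*

**Remarks** – In this range $k^p/n\le v_{n,k,d}$, so the bounds match up to logarithms. At $k=n^{1/(2\beta+p)}$ they reach Stone's rate.

With bounded polynomial features and a $\beta$-Hölder link, the usual entropy argument gives the upper bound $n^{-2\beta/(2\beta+d)}+k^p\ln n/n$ for every $d$. For $d=1$, an arbitrary link allows the same bound. For $2\le d<p$, it effectively divides the sample size by $k^{p-d}$. If $k$ is of order $n^a$ with $0<a<1/(2\beta+p)$, this changes the exponent of the rate.

### 3.3 The limit of dimension reduction by sufficiency

Let $M=(M_j)$ be a nondecreasing sequence with $M_0=1$ and $(M_j/j!)$ log-convex. The Denjoy–Carleman class $\mathcal C_M$ consists of the smooth functions $f$ on a neighbourhood of $I$ such that $|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}$ for some $A$ and all $\alpha$. It is *quasianalytic* when $\sum_jM_j/M_{j+1}=\infty$.

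**Theorem 3.4.** *Let $2\le d<p$. The bound $\rho_n(\mathcal D(h))=O(n^{-2\beta/(2\beta+d)})$ holds for every $h:I\to\mathbb R^d$ with components in $\mathcal C_M$ if and only if $\mathcal C_M$ is quasianalytic. In that case $\hat r$ attains it.*

*Otherwise, there is a map $h:I\to\mathbb R^2$ with components in $\mathcal C_M$ such that, for all $\beta,L>0$,*

$$\liminf_{n\to\infty}\,(\ln n)^2\,n^{2\beta/(2\beta+p)}\rho_n(\mathcal D(h))>0.$$

**Remarks** – The negative conclusion applies to every Gevrey class $M_j=(j!)^s$ with $s>1$, and holds under the uniform design. The restriction $d\ge2$ is necessary. For any known continuous $h:I\to\mathbb R$, one can add the relations $R_h$ to those of Section 2.3. The segment argument in Lemma 4.3 then gives the one-dimensional rate.

## 4 Proofs

Constants $c,C$ may change from line to line. They depend only on $p,\beta,L,B,\sigma$, on the tame family in the proof of Theorem 3.1, and on $M$ in the proof of Theorem 3.4. Facts (T1)–(T3) and (S1)–(S2) are stated in Appendix A.1.

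### 4.1 Proof of Theorem 3.1

**Lemma 4.1.** *Let $P\in\mathcal D$ with $X\in\mathcal X$ almost surely. Let $R$ be a relation from Section 2.3, of resolution $u$. Let $S\subset I$, $0\le J\le u$ and $d\ge1$. Suppose that:*

*(R1) $|r(x)-r(y)|\le\delta$ whenever $xRy$;*

*(R2) every $x\in\mathcal X$ satisfies $xRy$ for some $y\in S$;*

*(R3) $n_j(S)\le D2^{jd}$ for $0\le j\le J$.*

*Then*

$$\mathbb E(\hat r(X)-r(X))^2\le C\Big(\delta^2+2^{-2J\beta}+\frac{c(R)+D2^{Jd}}n\Big).$$

**Proof** – Let $\mathcal T$ consist of the cubes of level at most $J$ that meet $S$. Take $m=\nu$ and $v=\lceil J\beta\rceil$. Let $P_Q$ be the Taylor polynomial of $r$ of degree $\nu$ at $z_Q$.

We define polynomials $G_Q$ from the root downwards. Write $Q^-$ for the parent of $Q$, with $G_{Q^-}=0$ at the root. Expand $P_Q-G_{Q^-}$ in the monomials $((y-z_Q)/\ell_Q)^\alpha$ and round its coefficients to the nearest multiples $2^{-v}a_{Q,\alpha}$ of $2^{-v}$. Add the rounded polynomial to $G_{Q^-}$ to obtain $G_Q$.

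For $Q$ of level $j$, Taylor's formula gives

$$\sup_Q|G_Q-r|\le C(2^{-j\beta}+2^{-v})\le C2^{-j\beta}.$$

The same bound for the parent shows that $\sup_Q|P_Q-G_{Q^-}|\le C2^{-j\beta}$. This also holds at the root. By equivalence of norms on polynomials of degree $\nu$, we get $|a_{Q,\alpha}|\le C2^{(J-j)\beta}$. The resulting $G$ thus approximates $r$ within $C2^{-J\beta}$ on its domain, and

$$c(G)\le C\sum_{j=0}^J(1+J-j)\,n_j(S)\le CD2^{Jd}.$$

Let $x\in\mathcal X$. By (R2), the cube $Q'$ in the definition of $f_{R,G}(x)$ exists. By (R1), $|r(x)-r(z_{Q'})|\le\delta$. Truncation does not increase the error, so

$$|f_{R,G}(x)-r(x)|\le\delta+C2^{-J\beta}.$$

Lemma A.1 completes the proof. □

**Lemma 4.2.** *Let $V$ be a tame field of subspaces of dimension at most $d$. There is a tame set $S\subset I$ of dimension at most $d$ with the following property. Every $x\in I$ is joined to $S$ by a $1$-Lipschitz curve $\gamma:[0,T]\to I$, $T\le p$, such that $\gamma'\perp V(\gamma)$ almost everywhere. For a tame family of fields, the sets $S$ can be chosen to form a tame family.*

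**Proof** – We construct closed definable sets $I=Z_p\supset\dots\supset Z_d=S$ with $\dim Z_e\le e$. It suffices that every point of $Z_e$ be joined to $Z_{e-1}$ by a curve of the required kind and of duration at most one.

Suppose that $Z_e$ is given and $e>d$. Let $W$ be the set of points near which $Z_e$ is an $e$-dimensional $C^1$ manifold. By (T1), $\dim(Z_e\setminus W)<e$. For $x\in W$, the space $T_xW\cap V(x)^\perp$ is nonzero, because $e>d$. By (T2), we may choose in it a vector $w(x)$, definably in $x$, with $\|w(x)\|=1$ and some coordinate equal to $1$.

Let $U_i$ be the set of points of $W$ that have a neighbourhood in $W$ on which $w$ is $C^1$ and $w_i\equiv1$. These relatively open sets cover $W$ up to a set of dimension less than $e$. Define $Z_{e-1}$ as the closure of

$$\Big(Z_e\setminus\bigcup_iU_i\Big)\cup\bigcup_i(\overline{U_i}\setminus U_i).$$

It is contained in $Z_e$, and has dimension less than $e$ by (T1).

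A point $x\in Z_e\setminus Z_{e-1}$ lies in some $U_i$. Follow the maximal forward integral curve of $w$ in $U_i$ from $x$. Its $i$th coordinate increases at unit speed, so its duration is at most one. It is $1$-Lipschitz and therefore has a limit. By maximality, this limit lies in $\overline{U_i}\setminus U_i\subset Z_{e-1}$.

Each step uses only first-order definitions and definable choice. The construction is therefore definable jointly with a parameter. □

**Proof of Theorem 3.1** – Let $J\ge0$ be the smallest integer with $2^J\ge n^{1/(2\beta+d)}$. Put $\kappa=\min(\beta,1)$ in case (i), and $\kappa=\min(\beta-1,1)$ in case (ii). Set

$$u=\lceil J\beta/\kappa\rceil+1,\qquad \eta=2^{-u},\qquad m=\lceil2p\beta/\kappa\rceil.$$

In the two cases, define respectively

$$E_\theta=\{(x,y)\in\mathcal X_\theta^2:h_\theta(x)=h_\theta(y)\},$$

$$E_\theta=\{(x,w):x\in I,\ \|w\|\le1,\ w\perp V_\theta(x)\}.$$

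Each is a uniformly bounded tame family. By (T3), there is an $s$, independent of $\theta$ and $n$, such that $E_\theta$ is within Hausdorff distance $\eta$ of some $A\in\mathcal A(m,s,u)$. Let $R$ be the associated relation, of type I in case (i) and of type II in case (ii). By (2.1) and the choice of $m$,

$$c(R)\le C(u+2^{2pu/m})\le C2^J. \tag{4.1}$$

*Case (i).* If $xRy$, then $(x,y)$ is within $3\eta$ of a point $(x',y')\in\overline{E_\theta}$. By continuity, $r(x')=r(y')$. Hence (R1) holds with $\delta=C\eta^\kappa$.

By (T2), there is a tame family of sets $S_\theta\subset\mathcal X_\theta$ that contain exactly one point of each fibre of $h_\theta$. Then $\dim S_\theta=\dim h_\theta(\mathcal X_\theta)\le d$. Every $(x,y)\in E_\theta$ satisfies $xRy$, which proves (R2).

*Case (ii).* On $\overline{E_\theta}$ we have $\langle\nabla r(x),w\rangle=0$. Along a curve in the definition of $R$, the point $(\gamma,\gamma')$ is almost everywhere within $2\eta$ of $\overline{E_\theta}$. Since $\nabla r$ is bounded and $\kappa$-Hölder,

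$$|\langle\nabla r(\gamma),\gamma'\rangle|\le C\eta^\kappa.$$

Integrating over a duration at most $p$, and adding the oscillation of $r$ on the two cubes, gives (R1) with $\delta=C\eta^\kappa$. Lemma 4.2 gives a tame family $S_\theta$ of dimension at most $d$ that satisfies (R2).

In both cases, (T3) with one derivative covers $S_\theta$ by boundedly many uniformly Lipschitz images of $(0,1)^d$. So (R3) holds with $D=C$. As $\eta^\kappa\le2^{-J\beta}$, Lemma 4.1 and (4.1) bound the risk by

$$C\big(2^{-2J\beta}+2^{Jd}/n\big)\le Cn^{-2\beta/(2\beta+d)}.\qquad\square$$

### 4.2 Proof of Corollary 3.2

There is a Borel function $g$ with $r=g\circ h$ Lebesgue almost everywhere. Take a cylindrical $C^1$ cell decomposition of $\mathbb R^{d+p}$ that partitions $\{(h(x),x):x\in I\}$. Let $\Gamma_1,\dots,\Gamma_s$ be the $p$-dimensional cells of this set. Let $\mathcal X\subset I$ be the union of their projections on the last $p$ coordinates. Then $\mathcal X$ is definable and has full measure.

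Each $\Gamma_i$ projects onto a cell $B_i\subset\mathbb R^d$, and any two of these cells are equal or disjoint. By the construction of cells, there is a $C^1$ diffeomorphism

$$B_i\times(0,1)^{p-\dim B_i}\to\Gamma_i,\qquad(b,t)\mapsto(b,x_i(b,t)).$$

The map $x_i$ is definable and injective, so its Jacobian vanishes only on a set of dimension less than $p$. It therefore pulls null sets back to null sets. Hence $r(x_i(b,t))=g(b)$ almost everywhere.

If $B_i=B_j$, Fubini's theorem gives $r(x_i(b,t))=r(x_j(b,t'))$ for almost all $(b,t,t')$. By continuity, this holds for all $(b,t,t')$. Thus $r$ is constant on the fibres of $h|_{\mathcal X}$, and Theorem 3.1 applies. □

### 4.3 Proof of Theorem 3.3: upper bound

Put $D=1$ if $d=1$, and $D=k^{p-d}$ otherwise.

**Lemma 4.3.** *Every polynomial map $h:I\to\mathbb R^d$ of degree at most $k$ is a uniform limit of such maps $\tilde h$ with the following property. Some set $S\subset I$ meets every fibre of $\tilde h$ and satisfies $n_j(S)\le CD2^{jd}$ for all $j$.*

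**Proof** – For $d=1$, take $\tilde h=h$ and let $S$ be the segment joining a minimizer of $h$ to a maximizer. It meets every fibre by the intermediate value theorem.

Let $d\ge2$. For a $(d+1)\times p$ matrix $\Lambda$, write

$$H_\Lambda(x)=(h(x),0)+\Lambda x=(\tilde h(x),l(x)).$$

For a face $F$ of $I$ of dimension $e>d$, let $Z_F$ be the set of points of its affine hull where the restriction of $H_\Lambda$ has rank at most $d$. This set is defined by minors of degree at most $dk$.

Matrices of rank at most $d$ have codimension $e-d$ among $(d+1)\times e$ matrices. The semialgebraic set $\{(x,\Lambda):x\in Z_F\}$ therefore has dimension $(d+1)p+d$. By (T1), $\dim Z_F\le d$ for almost every $\Lambda$. Choose $\Lambda$ arbitrarily small so that this holds for all faces.

Let $S$ be the union of the sets $F\cap Z_F$ and of the faces of dimension at most $d$. On any fibre of $\tilde h$, take a point that maximizes $l$. It lies in the relative interior of a face $F$. The restriction of $H_\Lambda$ to $F$ cannot have rank $d+1$ there, since one could then increase $l$ while keeping $\tilde h$ fixed. So this point belongs to $S$.

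It remains to count cubes. Put $N=2^j$. If $N<k$, the trivial bound $N^p\le k^{p-d}N^d$ suffices. Suppose $N\ge k$, and fix a face $F$ of dimension $e>d$. As $\dim Z_F\le d$, we can translate the grid of mesh $1/N$ so that $Z_F$ misses all grid flats of codimension greater than $d$.

If $Z_F$ meets a closed grid cube, take a minimal face of the cube that it meets. This face has codimension $i\le d$, and $Z_F$ misses its boundary. It therefore contains a whole connected component of the intersection of $Z_F$ with its flat. There are at most $CN^i$ relevant flats of codimension $i$. By (S1), each carries at most $Ck^{e-i}$ components, and each component accounts for at most $2^e$ cubes. Hence

$$n_j(F\cap Z_F)\le C\sum_{i=0}^dN^ik^{e-i}\le Ck^{p-d}N^d.\qquad\square$$

**Lemma 4.4.** *Every relation of type III with parameters $(k,d,u)$ satisfies $c(R)\le Ck^p(u+\ln2k)$.*

**Proof** – The coefficients of $h$ form a vector $\theta\in\mathbb R^W$ with $W\le Ck^p$. For a fixed pair of cubes, membership in $R_h$ is an existential statement in $2p$ variables. It involves $d+4p$ polynomials of degree at most $k+1$ in these variables and $\theta$.

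Apply (S2) to each of the $2^{2pu}$ pairs. We obtain at most $2^{2pu}(2k)^C$ polynomials in $\theta$, of degree at most $(2k)^C$, such that $R_h$ is constant on each connected component of each of their sign conditions. By (S1), the logarithm of the number of components is at most $CW(u+\ln2k)$. □

**Proof of the upper bound** – Let $P\in\mathcal D(h)$, where $h$ has degree at most $k$. Let $J$ be minimal with $2^J\ge(n/D)^{1/(2\beta+d)}$. Put $u=\lceil J\beta/\min(\beta,1)\rceil+1$ and $R=R_h$. Then (R1) holds with $\delta=C2^{-J\beta}$.

There are finitely many pairs of cubes, and disjoint compact images remain disjoint under small perturbations. Hence $R_{\tilde h}\subset R_h$ when $\tilde h$ is close enough to $h$. Lemma 4.3 then gives (R2), and (R3) with constant $CD$. By Lemmas 4.1 and 4.4, the risk is at most

$$C\Big((D/n)^{2\beta/(2\beta+d)}+\frac{k^p\ln n}n\Big).\qquad\square$$

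### 4.4 Proof of Theorem 3.3: lower bound

We take $X$ uniform and the noise Gaussian. We shall use the interpolation inequality

$$\sup_I|\partial^\alpha f|\le aN^{|\alpha|}\ \text{ for all }|\alpha|\le\nu+1\quad\Longrightarrow\quad\|f\|_\beta\le CaN^\beta,\qquad N\ge1. \tag{4.2}$$

**Lemma 4.5.** *For every large integer $K$, there are polynomials $\chi,b_0,\dots,b_K$ of degree at most $CK\ln K$ such that, for $t\in[0,1]$ and $0\le j\le\nu+1$:*

*(i) $|(d/dt)^j(\chi(t)-\cos2\pi Kt)|\le1/K$;*

*(ii) $|(d/dt)^j(b_{a'}(t)-\mathbf 1\{a'=a\})|\le K^{-p-3}$ whenever $a,a'\in\{0,\dots,K\}$ and $|Kt-a|\le1/4$;*

*(iii) $\sum_a|b_a^{(j)}(t)|\le C(K\ln K)^j$.*

**Proof** – Let $\Phi$ be the standard normal distribution function and let $\tau=(A\ln K)^{1/2}$. Consider the entire functions

$$\tilde b_a(t)=\Phi\big(\tau(Kt-a+\tfrac12)\big)-\Phi\big(\tau(Kt-a-\tfrac12)\big).$$

In the situation of (ii), all arguments of $\Phi$ have modulus at least $\tau/4$. For a large constant $A$, Gaussian decay therefore gives (ii) for the $\tilde b_a$, with half the stated bound. They also satisfy (iii), by telescoping when $j=0$ and by Gaussian decay when $j\ge1$.

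We have $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$. So these functions and $\cos2\pi Kz$ are bounded by $K^C$ on the strip $|\operatorname{Im}z|\le1/K$. Bernstein's ellipse estimate bounds their $i$th Chebyshev coefficients on $[0,1]$ by $2K^C(1+1/K)^{-i}$. By Markov's inequality, the $j$th derivative of the $i$th Chebyshev polynomial of $[0,1]$ is bounded by $(2i^2)^j$. Truncating the series at degree $CK\ln K$, with $C$ large, thus changes each relevant derivative by at most $K^{-p-4}$. □

**Proof of the lower bound** – The projection $h(x)=(x_1,\dots,x_d)$ gives the classical bound $cn^{-2\beta/(2\beta+d)}$. This settles bounded $k$, and gives the first term of $v_{n,k,1}$.

For large $k$, choose $K$ of order $k/\ln k$, so that $K\ln K\le k$ and the polynomials of Lemma 4.5 have degree at most $k/p$. For $a\in\{0,\dots,K\}^p$, put

$$I_a=\{x\in I:\|Kx-a\|\le1/4\}.$$

*The case $d\ge2$.* Let $\zeta=\sum_{a=0}^Ka\,b_a$, and define

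$$h_1(x)=\sum_{i=1}^p\chi(x_i),\qquad h_2(x)=Kx_2+\sum_{i=1}^p(2K)^i\zeta(x_i),\qquad h_j(x)=Kx_j\quad(3\le j\le d).$$

The first feature detects that $x$ lies in one of the cubes $I_a$, and the second identifies the cube. Indeed, outside these cubes one of the numbers $\cos2\pi Kx_i$ is negative, so $h_1<p-3/4$ for large $K$. On $I_a$,

$$h_2(x)=Kx_2+\sum_{i=1}^p(2K)^ia_i+\varepsilon_a(x), \tag{4.3}$$

where $\varepsilon_a$ and its derivatives of order at most $\nu+1$ are bounded by $C/K$. The sums in (4.3) are distinct multiples of $2K$. So the sets $h_2(I_a)$ are at mutual distance greater than one. On each $I_a$ we also have $\|\partial^\alpha h\|\le CK^{|\alpha|}$ for $1\le|\alpha|\le\nu+1$.

Put $N=8(n/K^{p-d})^{1/(2\beta+d)}$ and $\delta=K/N$. Since $K^{2\beta+p}\le n$, we have $\delta\le1/8$. Tile $\mathbb R^d$ by a translated grid of cubes $Q$ of side $\delta$. Let $\varphi_Q$ be the copy on $Q$ of a fixed nonzero smooth function supported inside the unit cube. For the finitely many $Q\subset\{z_1\ge p-3/4\}$ that meet $h(I)$, set

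$$f_Q=c_1N^{-\beta}\varphi_Q\circ h.$$

These functions have disjoint supports, contained in $\bigcup_aI_a$. By the chain rule, their derivatives of order $j\le\nu+1$ are bounded by $Cc_1N^{j-\beta}$. For small $c_1$, (4.2) shows that every $\sum_Q\theta_Qf_Q$ with $|\theta_Q|\le1$ defines a distribution in $\mathcal D(h)$.

We next show that a fixed fraction of the design is spread over many cubes $Q$. Let $U$ be the set of $x\in I$ such that, for some $a$,

$$\tfrac1{16}\le Kx_1-a_1\le\tfrac18,\qquad|Kx_i-a_i|\le c_2\quad(i\ge2).$$

For a small $c_2=c_2(p)$ and large $K$, we have $h_1\ge p-1/2$ on $U$. Thus every cube that meets $h(U)$ is among those retained above. The volume of $U$ is at least $c$. Averaging over translations of the grid, we can arrange that

$$\sum_Q\int_Uf_Q^2\ge cN^{-2\beta}. \tag{4.4}$$

The set $U\cap h^{-1}(Q)$ lies in a single $I_a$. Take two of its points $x,x'$ with the same last $p-d$ coordinates, and put $y=K(x-x')$. Then $|y_j|\le\delta$ for $3\le j\le d$. By (4.3), $|y_2|\le\delta+C\|y\|/K$. We also have $|\chi'|\le7K$ on $[0,1]$, and $|\chi'|\ge2K$ between $x_1$ and $x_1'$. Hence

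$$2|y_1|\le\delta+7\sum_{i\ge2}|y_i|.$$

For large $K$, these inequalities give $\|y\|\le C\delta$, that is, $\|x-x'\|\le C/N$. By Fubini's theorem, $U\cap h^{-1}(Q)$ has volume at most $CK^{d-p}N^{-d}$. Consequently,

$$\int_Uf_Q^2\le CK^{d-p}N^{-2\beta-d}\le C/n. \tag{4.5}$$

Lemma A.2, (4.4) and (4.5) yield

$$\rho_n(\mathcal D(h))\ge c\sum_Q\min\Big(\int_If_Q^2,\frac1n\Big)\ge c\sum_Q\int_Uf_Q^2\ge cN^{-2\beta}\ge\frac{c\,v_{n,k,d}}{(\ln2k)^p}.$$

*The case $d=1$.* For a binary vector $\omega$ indexed by $\{0,\dots,K\}^p$, put

$$h_\omega(x)=\sum_a\omega_a\prod_{i=1}^pb_{a_i}(x_i),\qquad r_\omega=c_1(K^p/n)^{1/2}h_\omega.$$

The degree of $h_\omega$ is at most $k$. Lemma 4.5 gives $|\partial^\alpha h_\omega|\le Ck^{|\alpha|}$ on $I$ for $|\alpha|\le\nu+1$, and $|h_\omega-\omega_a|\le1/4$ on $I_a$. As $k^{2\beta+p}\le n$, (4.2) shows that $r_\omega$ defines a distribution in $\mathcal D_{k,1}$ when $c_1$ is small.

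The Varshamov–Gilbert lemma now gives at least $e^{cK^p}$ of these functions whose squared $L^2$ distances lie between $cc_1^2K^p/n$ and $Cc_1^2K^p/n$. The Kullback–Leibler divergences between the corresponding samples are at most $Cc_1^2K^p$. For small $c_1$, Fano's inequality gives $\rho_n(\mathcal D_{k,1})\ge cK^p/n$ (Tsybakov, 2009, Chapter 2). This is the remaining term. □

### 4.5 Proof of Theorem 3.4

If $\mathcal C_M$ is quasianalytic, its members, restricted to $I$, are definable in a common o-minimal structure (Rolin et al., 2003, Theorem 1). Theorem 3.1 then applies.

Suppose that $\sum_jM_j/M_{j+1}<\infty$. We use the classical construction of a bump function by infinite convolution. Choose positive numbers $t_j\to\infty$ such that $a_j=t_jM_{j-1}/M_j$, $j\ge1$, is summable, and put $a_0=1$. Let $\psi$ be the density of $\sum_{j\ge0}a_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. It is smooth and compactly supported. Differentiating one convolution factor at a time gives

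$$\sup|\psi^{(j)}|\le\prod_{i=1}^j\frac2{a_i}=\frac{2^jM_j}{t_1\cdots t_j}.$$

Hence $\sup_jA^j\sup|\psi^{(j)}|/M_j<\infty$ for every $A$. This property is preserved by affine changes of variable, so we may suppose that $\psi$ is supported inside $(0,1)$.

For a dyadic cube $Q$, let $\psi_Q$ be the copy on $Q$ of $\psi^{\otimes p}$. Log-convexity gives $M_iM_j\le M_{i+j}$. Therefore

$$|\psi_Q|_M:=\sup_\alpha\sup_{\mathbb R^p}|\partial^\alpha\psi_Q|/M_{|\alpha|}<\infty.$$

Let $\mathcal B_j$ be the set of cubes of $\mathcal Q_j$ contained in $\{1/(j+1)<x_1<1/j\}$. For $j\ge j_0$, there are at least $c2^{jp}/j^2$ of them. All these cubes are disjoint. Assign distinct slopes $s_Q\in[0,1]$ to them, and choose $\epsilon_Q>0$ with $\sum_Q\epsilon_Q|\psi_Q|_M\le1$. Then

$$h=\sum_{j\ge j_0}\sum_{Q\in\mathcal B_j}\epsilon_Q\psi_Q\cdot(1,s_Q)$$

has components in $\mathcal C_M$.

If $h(x)=0$, all the $\psi_Q(x)$ vanish. Otherwise, the slope of $h(x)$ identifies the cube $Q$ containing $x$, and its first coordinate determines $\psi_Q(x)$. Every $\psi_Q$ is thus constant on the fibres of $h$.

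For large $n$, let $j$ be minimal with $2^{j(2\beta+p)}\ge n$. By (4.2), Lemma A.2 applies to the functions $f_Q=c_12^{-j\beta}\psi_Q$, $Q\in\mathcal B_j$, when $c_1$ is small. Each has squared $L^2$ norm of order $1/n$. Hence

$$\rho_n(\mathcal D(h))\ge\frac{c\,2^{jp}}{j^2n}\ge\frac{c\,n^{-2\beta/(2\beta+p)}}{(\ln n)^2}.$$

Appending $d-2$ zero components to $h$ proves the "only if" statement. □

## A Appendix

### A.1 Tame and semialgebraic sets

The following facts hold in any o-minimal structure.

**(T1)** Sets described by first-order formulas in definable sets are definable. Finitely many definable sets admit a common finite cylindrical decomposition into $C^1$ cells, on which given definable maps can be made $C^1$. Definable bijections preserve dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$. If all fibres of a definable set over a definable base have dimension $e$, the set has the dimension of the base plus $e$. See van den Dries (1998, Chapters 1, 3, 4 and 7).

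**(T2)** Every definable family of nonempty sets has a definable selection. Every definable equivalence relation has a definable set of representatives. See van den Dries (1998, Chapter 6).

**(T3)** Let $(E_\theta)$ be a uniformly bounded definable family of nonempty sets of dimension at most $e$, and let $m\ge1$. There is an integer $s$ such that each $E_\theta$ is the union of $s$ images of $C^m$ maps on $(0,1)^e$ whose derivatives of order at most $m$ are bounded by $s$. This is Pila and Wilkie (2006, Theorem 2.3 and Corollary 5.2), after rescaling.

We also use two quantitative facts about polynomials.

**(S1)** A real algebraic subset of $\mathbb R^W$ defined by equations of degree at most $k$ has at most $(2k)^W$ connected components (Milnor, 1964). The sign conditions of $s$ polynomials of degree at most $k$ on $\mathbb R^W$ have at most $(Csk)^W$ connected components in total, where $C$ is absolute (Basu et al., 2006, Chapter 7).

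**(S2)** Given $s$ polynomials of degree at most $k$, $k\ge2$, in $(z,\theta)\in\mathbb R^m\times\mathbb R^W$, there are at most $s^{m+1}k^{Cm}$ polynomials in $\theta$, of degree at most $k^{Cm}$, with the following property. On each connected component of each of their sign conditions, the set of sign vectors that the original polynomials take as $z$ varies is constant. The constant $C$ does not depend on $W$. This is block elimination (Basu et al., 2006, Algorithm 14.1 and its analysis).

### A.2 Performance of penalized least squares, and a lower bound

**Lemma A.1.** *Suppose that (b) holds and $|r|\le B$. Consider a countable family of functions bounded by $B$, with weights satisfying $\sum_fe^{-c(f)}\le1$. There is a constant $\lambda=\lambda(\sigma,B)$ such that a minimizer $\hat f$ of $\sum_i(Y_i-f(X_i))^2+\lambda c(f)$ exists and satisfies*

$$\mathbb E(\hat f(X)-r(X))^2\le2\inf_f\Big\{\mathbb E(f(X)-r(X))^2+\frac{\lambda c(f)}n\Big\}.$$

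**Proof** – A minimizer exists because only finitely many weights lie below any given level. Put $\xi=Y-r(X)$ and $Z_f=(Y-f(X))^2-\xi^2$. Then

$$\Delta_f:=\mathbb EZ_f=\mathbb E(f(X)-r(X))^2,\qquad|Z_f|\le2|f(X)-r(X)|(B+|\xi|).$$

By (b), $\mathbb E[Z_f^2e^{t|Z_f|}]\le C(\sigma,B)\Delta_f$ for $0\le t\le1/(8B\sigma)$. A second-order expansion gives $\mathbb Ee^{-Z_f/\lambda}\le e^{-\Delta_f/(2\lambda)}$ for $\lambda$ large enough. Therefore

$$\mathbb E\sum_f\exp\Big(\frac{n\Delta_f}{2\lambda}-\frac1\lambda\sum_iZ_{f,i}-c(f)\Big)\le1.$$

Keep the term $f=\hat f$, apply Jensen's inequality, and use the minimality of $\hat f$. For every $f$, this gives

$$\frac n2\,\mathbb E\Delta_{\hat f}\le\mathbb E\Big[\sum_iZ_{\hat f,i}+\lambda c(\hat f)\Big]\le n\Delta_f+\lambda c(f).\qquad\square$$

**Lemma A.2.** *Let $f_1,\dots,f_s$ have disjoint supports. Suppose that $\mathcal D'$ contains every model with uniform design, $\mathcal N(0,\sigma^2)$ noise and regression function $\sum_j\theta_jf_j$, $|\theta_j|\le1$. Then*

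$$\rho_n(\mathcal D')\ge c(\sigma)\sum_j\min\Big(\int_If_j^2,\frac1n\Big).$$

**Proof** – Shrink each $f_j$ until its squared norm is $\min(\int_I f_j^2,\sigma^2/n)$, and restrict $\theta$ to $\{0,1\}^s$. Neighbouring models then have Kullback–Leibler divergence at most $1/2$. Assouad's lemma gives the claim (Tsybakov, 2009, Theorem 2.12). □

## References

Y. Baraud and L. Birgé. Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50:285–314, 2014.

A.R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 561–576. Kluwer, 1991.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

E. Bierstone, P.D. Milman, and W. Pawłucki. Composite differentiable functions. *Duke Mathematical Journal*, 83:607–620, 1996.

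D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Information and Inference*, 11:1597–1639, 2022.

A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, 11:192–226, 2001.

R.D. Cook and B. Li. Dimension reduction for conditional mean in regression. *The Annals of Statistics*, 30:455–474, 2002.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146:225–240, 1987.

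A.B. Juditsky, O.V. Lepski, and A.B. Tsybakov. Nonparametric estimation of composite functions. *The Annals of Statistics*, 37:1360–1404, 2009.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics*, 49:2231–2249, 2021.

A.N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

A.N. Kolmogorov and V.M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

K.-Y. Lee, B. Li, and F. Chiaromonte. A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *The Annals of Statistics*, 41:221–249, 2013.

J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

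T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

Q. Paris. Minimax adaptive dimension reduction for regression. *Journal of Multivariate Analysis*, 128:186–202, 2014.

J. Pila and A.J. Wilkie. The rational points of a definable set. *Duke Mathematical Journal*, 133:591–616, 2006.

J.-P. Rolin, P. Speissegger, and A.J. Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *Journal of the American Mathematical Society*, 16:751–777, 2003.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48:1875–1897, 2020.

C.J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053, 1982.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *Advances in Neural Information Processing Systems*, 36, 2023.

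A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. Whitney. Differentiable even functions. *Duke Mathematical Journal*, 10:159–160, 1943.

Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57:285–300, 1987.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834. Springer, 2004.
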